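# A Critical Corner Angle for the Boundary Representation of the Shape Derivative of a Vortex Cost Functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vortex functional $\int_\Omega g(\det\nabla u)$ is considered for planar stationary Navier–Stokes flow with no-slip walls and a small smooth force. Its shape derivative is shown to have an integrable boundary density on every piecewise $C^1$ Lipschitz domain whose interior angles are less than an explicit angle $\omega_*\approx210.3^\circ$. This threshold is sharp. For each $\omega\in[\omega_*,2\pi)$, a force and a piecewise $C^1$ domain, smooth except at one corner of angle $\omega$, are constructed for which the shape derivative exists but is not a measure. The construction rests on a lower bound for the shape gradient on suitably rippled walls, which is quartic in the wall shear.

**Key words:** Shape derivative, Hadamard formula, Navier–Stokes equations, Corner singularity, Boundary layer.

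## 1 Introduction

This paper is concerned with the boundary regularity that is needed to write the shape derivative of

$$J(\Omega)=\int_\Omega g(\det\nabla u)\,dz,\qquad g(t)=\frac{\max(t,0)^3}{1+t^2},\tag{1}$$

as a boundary integral. Here $\Omega\subset\mathbb R^2$, and the velocity $u$ solves

$$-\eta\Delta u+(u\cdot\nabla)u+\nabla p=f,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{2}$$

The functional detects vortices through the complex eigenvalues of $\nabla u$ [9]. For $C^2$ domains, Kasumba and Kunisch [13] used the rearrangement technique of [11] to obtain a representation

$$dJ(\Omega)h=\int_{\partial\Omega}G\,h\cdot n\,d\ell.\tag{3}$$

Simon and Notsu [19] derived the corresponding formula for Stokes flow in $C^{1,1}$ domains. On rougher domains, boundary expressions can be deduced from volume expressions if the tensor in the latter is sufficiently regular [18]. For scalar equations and quadratic integrands on planar Lipschitz domains, Lamboley, Novruzi and Pierre [16] proved that the derivative is continuous on $H^{1/2-\epsilon}(\partial\Omega)$. Failures of (3) are known for the perimeter, for instance at a cusp [17].

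We determine the range of angles for which (3) holds on all piecewise $C^1$ domains, assuming that $f$ is smooth and small. Let $\omega_*\approx 210.3^\circ$ be the root of

$$4\sin(3\omega/4)+3\sin\omega=0,\qquad \pi<\omega<4\pi/3.$$

If all interior angles are less than $\omega_*$, then (3) holds with $G\in L^1(\partial\Omega)$ (Theorem 2.1). This includes every $C^1$ domain. For each $\omega\in[\omega_*,2\pi)$ there are a force and a domain with a single corner, of angle $\omega$, for which $dJ(\Omega)$ exists but is not a measure (Theorem 3.2).

Scaling does not predict this threshold. The integrand in (1) grows quadratically, and the square of the leading corner singularity of $\nabla u$ is integrable along the edges for every angle below $2\pi$. In fact, we also prove (3) for all such angles when the edges are $C^{1,\gamma}$. We know of no earlier example of a cost with quadratic growth whose shape derivative fails to be a measure for a Dirichlet problem with smooth data on a Lipschitz domain.

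The mechanism is as follows. The no-slip condition forces $\det\nabla u=0$ on the wall. Where the wall shear $a$ is large, a ripple of slope $a^{-2}$ changes $g'(\det\nabla u)$ by order one nearby, and changes $G$ by order $a^2$. Ripples on widely separated scales add like the steps of a random walk. A total slope $\delta$ therefore allows about $\delta^2a^4$ generations of ripples, and these produce a density of size $\delta a^4$ (Theorem 3.1). The angle $\omega_*$ is the one at which $a^4$ ceases to be integrable.

Several tools are borrowed. Periodic boundary layers come from the theory of wall laws [1, 12], and the compactness arguments follow [2]. Controlling a gradient by adding boundary bumps on ever finer scales is an idea of Wolff [20]. The positive result uses the smallness of double layer operators on flat graphs, as in [6], and an estimate modelled on Dahlberg's bilinear estimate [4].

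Section 2 establishes the representation (3). Section 3 contains the lower bound and the counterexamples. A decay lemma used in both sections is proved in the Appendix.

## 2 Shape derivative

Let $D$ be a disc centred at the origin. All flow domains $\Omega$ are Lipschitz and satisfy $\bar\Omega\subset D$. Replacing $u$ by $u/\eta$ and $g$ by $g(\eta^2\,\cdot)$, we take $\eta=1$. The following assumptions are in force throughout. The function in (1) satisfies the first.

**(H1)** $g\in C^2(\mathbb R)$, $g'$ and $g''$ are bounded, $g=0$ on $(-\infty,0]$, and $g'>0$ on $(0,\infty)$.

**(H2)** $f\in C^\infty(\bar D)$ and $\|f\|_{L^2(D)}\le c_D$.

By the energy inequality, $c_D>0$ can be fixed so that, for every $\Omega$, the weak solution of (2) is unique and satisfies

$$\Big|\int(\nabla u\,v)\cdot v\Big|\le\tfrac12\|\nabla v\|_2^2\qquad\text{for all }v\in H_0^1(D).\tag{4}$$

### 2.1 Notation

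Points are written $z=(x,y)$, and $B_\rho$ is the disc of radius $\rho$ about the origin. We put $(\nabla v)_{ij}=\partial_jv_i$ and $\operatorname{curl}\psi=(\psi_y,-\psi_x)$. The space $V(\Omega)$ consists of the solenoidal fields in $H_0^1(\Omega)$, extended by zero.

A Lipschitz domain is *piecewise $C^1$* if its boundary consists of finitely many regular arcs that are $C^1$ up to their endpoints and meet at interior angles in $(0,2\pi)$. The outer normal is $n$, and $\tau$ is the unit tangent that has the domain on its left.

Let $F(A)=g'(\det A)\operatorname{cof}A$. This function is $C^1$ and satisfies $|F(A)|\le C|A|$. The adjoint state $\lambda\in V(\Omega)$ is defined by

$$\mathfrak a_u(v,\lambda):=\int\nabla v:\nabla\lambda+(\nabla u\,v+\nabla v\,u)\cdot\lambda=\int F(\nabla u):\nabla v,\qquad v\in V(\Omega).$$

The form $\mathfrak a_u$ is coercive by (4). With an adjoint pressure $q$, the equation reads

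$$-\Delta\lambda+\nabla u^T\lambda-\nabla\lambda\,u+\nabla q=-\operatorname{div}F(\nabla u).$$

Suppose that a solenoidal field is $C^1$ up to an arc on which it vanishes. Its gradient on that arc is a scalar multiple of $-\tau\otimes n$, and we call the scalar its *wall shear*. The wall shears of $u$ and $\lambda$ are denoted by $a$ and $\mu$. In particular, $\det\nabla u=0$ and $F(\nabla u)=0$ on such an arc.

### 2.2 Properties of the Stokes system

We recall three known facts about weak solutions of

$$-\Delta v+\nabla\pi=b-\operatorname{div}H,\qquad\operatorname{div}v=0.\tag{5}$$

**(P1) Local regularity** [7, 8]. The following holds in the interior and up to a $C^{j+1,\gamma}$ arc on which $v=0$, where $0<\gamma<1$. If $H\in L^s$ and $b\in W^{-1,s}$, $2\le s<\infty$, then $\nabla v,\pi\in L^s_{\rm loc}$. If $H\in C^{j,\gamma}$ and $b\in W^{j,s}$ for all $s<\infty$, then $\nabla v,\pi\in C^{j,\gamma}_{\rm loc}$. The corresponding estimates hold with $\pi$ taken modulo constants.

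Convective terms are handled by the usual bootstrap. Thus, up to a smooth arc, $(u,p)$ is smooth and $(\nabla\lambda,q)$ is Hölder continuous.

**(P2) Corners** [5, 14]. Let $K_\omega=\{0<\arg z<\omega\}$. Put $\alpha(\omega)=1$ for $\omega\le\pi$. For $\pi<\omega<2\pi$, let $\alpha=\alpha(\omega)$ be the unique root in $(1/2,\pi/\omega)$ of

$$\sin(\alpha\omega)+\alpha\sin\omega=0,$$

and, with $\vartheta=\arg z-\omega/2$, set

$$\psi_\omega=|z|^{1+\alpha}\left(\frac{\cos(1+\alpha)\vartheta}{\cos((1+\alpha)\omega/2)}-\frac{\cos(1-\alpha)\vartheta}{\cos((1-\alpha)\omega/2)}\right).$$

The field $\operatorname{curl}\psi_\omega$ is a homogeneous Stokes flow that vanishes on the sides of $K_\omega$. Its wall shear on the positive $x$-axis is $-4\alpha x^{\alpha-1}$.

Let $v\in H^1(K_\omega\cap B_1)$ solve (5) with $H=0$ and vanish on the sides. If $b=0$ and $\beta<\alpha(\omega)$, then

$$\|\nabla v\|_{L^2(K_\omega\cap B_\rho)}\le C\rho^\beta\|\nabla v\|_2,\qquad\rho\le1.\tag{6}$$

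If $\omega>\pi$, there are $\beta_1>\alpha$ and $s<2$ such that, for $b\in L^s$, a coefficient $c(v)$, linear in $v$, satisfies

$$|c(v)|+\sup_{\rho\le1}\rho^{-\beta_1}\big\|\nabla\big(v-c(v)\operatorname{curl}\psi_\omega\big)\big\|_{L^2(K_\omega\cap B_\rho)}\le C(\|\nabla v\|_2+\|b\|_s).\tag{7}$$

The function $\sin t/t$ decreases on $(0,\pi)$, and $4\sin(3\omega/4)+3\sin\omega$ decreases from a positive to a negative value on $[\pi,4\pi/3]$. Hence

$$\alpha(\omega)>3/4\iff\omega<\omega_*.\tag{8}$$

**(P3) Potentials.** Let $\Gamma$ be the graph of a smooth function $\varphi$ with $|\varphi'|\le1$. Let $K$ be odd, homogeneous of degree $-1$ and biharmonic off the origin. Put $w=K*(\mathsf t\,d\ell)$ for a density $\mathsf t$ on $\Gamma$, and evaluate $w$ at $(x,\varphi(x)+t)$. For $1<s<\infty$,

$$\Big\|\sup_{t>0}\big(|w|+t|\nabla w|\big)\Big\|_{L^s(dx)}+\Big\|\Big(\int_0^\infty t|\nabla w|^2dt\Big)^{1/2}\Big\|_{L^s(dx)}\le C_{K,s}\|\mathsf t\|_s.\tag{9}$$

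This follows from [3] and [10, Theorem 1.3]. Interior estimates bound the vertical square function by the conical one.

Write $\Sigma(v,\pi)=\nabla v+\nabla v^T-\pi I$. For a compactly supported Hölder density $\mathsf t$, the traction $\Sigma n$ of the Stokes single layer potential, taken from below $\Gamma$, is $(-\frac12+\mathcal K)\mathsf t$ [15, Chapter 3]. The kernel of $\mathcal K$ is a constant multiple of

$$\big((z-z')\cdot n(z)\big)\,\frac{(z-z')\otimes(z-z')}{|z-z'|^4}.$$

It contains the factor $\varphi(x)-\varphi(x')-\varphi'(x)(x-x')$, so [3] gives $\|\mathcal K\|_{L^s\to L^s}\le C_s\|\varphi'\|_\infty$.

### 2.3 The Eulerian derivative

For $h\in C_c^\infty(D;\mathbb R^2)$, let $dJ(\Omega)h=\frac d{dt}J((\mathrm{id}+th)\Omega)|_{t=0}$. The first lemma is standard.

**Lemma 2.1.** *The derivative exists on every Lipschitz domain, and*

$$dJ(\Omega)h=\int_\Omega\mathsf S:\nabla h+(\nabla f\,h)\cdot\lambda,\tag{10}$$

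*where*

$$\begin{aligned}\mathsf S={}&\big[g(\det\nabla u)-\nabla u:\nabla\lambda-(\nabla u\,u)\cdot\lambda+f\cdot\lambda\big]I\\&-\nabla u^T\big(F(\nabla u)-\nabla\lambda-\lambda\otimes u+qI\big)+\nabla\lambda^T(\nabla u-pI).\end{aligned}$$

*The state and the adjoint on $(\mathrm{id}+\theta)\Omega$, pulled back to $\Omega$, depend continuously in $H^1\times L^2$ on small $\theta\in C^1$. For fixed $h$, the number $dJ((\mathrm{id}+\theta)\Omega)h$ is also continuous in $\theta$. If $\operatorname{supp}h$ meets $\partial\Omega$ only in open $C^{1,\gamma}$ arcs, then*

$$dJ(\Omega)h=\int_{\partial\Omega}a\mu\,h\cdot n\,d\ell.\tag{11}$$

*Proof.* After the pull-back, the weak form of (2) is a $C^1$ equation in $(\theta,u,p)\in C^1\times H_0^1\times L^2/\mathbb R$. Its linearization in $(u,p)$ is invertible by (4) and the inf-sup condition. The implicit function theorem shows that the state is $C^1$ in $\theta$.

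The map $A\mapsto F(A)$ is continuous on $L^2$. Hence the cost is $C^1$ and the adjoint is continuous in $\theta$. Differentiating the pull-back of the Lagrangian

$$\int g(\det\nabla u)-\nabla u:\nabla\lambda-(\nabla u\,u)\cdot\lambda+p\operatorname{div}\lambda+q\operatorname{div}u+f\cdot\lambda$$

gives (10). The continuity of $dJ$ follows from this formula.

Fields supported in $\Omega$ do not change the domain, so $\operatorname{div}\mathsf S=\nabla f^T\lambda$. By (P1), $\mathsf S$ is continuous up to a $C^{1,\gamma}$ arc. There $\nabla u=-a\,\tau\otimes n$ and $\nabla\lambda=-\mu\,\tau\otimes n$, whence $\mathsf Sn=a\mu\,n$. Integration by parts gives (11). □

Formula (11) agrees with [13, (51)], whose two further terms vanish on a no-slip wall.

**Lemma 2.2.** *Let $\Omega$ be piecewise $C^1$, with a vertex of angle $\omega$ at the origin, and let $0<\beta<\alpha(\omega)$. Then*

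$$\|\nabla u\|_{L^2(B_\rho)}+\|\nabla\lambda\|_{L^2(B_\rho)}\le C\rho^\beta.$$

*Proof.* Both fields solve (5) with $b\in L^s$ for every $s<2$. We have $H=0$ for $u$, and $|H|\le C|\nabla u|$ for $\lambda$.

Fix $\beta'\in(\beta,\alpha)$. Near the vertex and after a rotation, $\Omega$ coincides with a set $\Phi(K_\omega)$ to which Lemma A.1 applies with exponent $\beta'$. Compare $v=u$ or $v=\lambda$ with the homogeneous Stokes flow in $\Omega\cap B_R$ that has the same boundary values. For $\rho\le R$ and $R$ small, this gives

$$\|\nabla v\|_{L^2(B_\rho)}\le C(\rho/R)^{\beta'}\|\nabla v\|_{L^2(B_R)}+C\|H\|_{L^2(B_R)}+CR^{2-2/s}\|b\|_s.$$

Choose $2-2/s=\beta$. The usual iteration over a geometric sequence of radii proves the claim, first for $u$ and then for $\lambda$. □

The next estimate is linear in the Lipschitz constant of the nonlinearity. This dependence determines the critical angle.

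**Lemma 2.3.** *There is $\kappa_0\in(0,1/10]$ with the following property. Let $\varphi\in C^\infty(\mathbb R)$ satisfy $\varphi(0)=0$ and $|\varphi'|\le\kappa_0$. Put $R_j=\{|x|<j,\ \varphi(x)<y<j\}$, with lower side $\Gamma_j$. Let $u,\lambda$ be solenoidal, vanish on $\Gamma_3$, and satisfy*

$$-\Delta u+\nabla p=b_1,\qquad-\Delta\lambda+\nabla q=b_2-\operatorname{div}\big(\mathfrak g(\det\nabla u)\operatorname{cof}\nabla u\big)\quad\text{in }R_3.$$

*On $\bar R_3$, let $(u,p)$ be smooth, $(\nabla\lambda,q)$ Hölder continuous and $b_2$ bounded. Assume that $\mathfrak g\in C^1$, $\mathfrak g(0)=0$, $|\mathfrak g'|\le L$, and*

$$\|\mathfrak g\|_\infty+\|\nabla u\|_2+\|\nabla\lambda\|_2+\|b_1\|_{20/11}+\|b_2\|_{20/11}\le N.$$

*Then $\|a\mu\|_{L^{20/17}(\Gamma_1)}\le C(N)(1+L)$.*

*Proof. Step 1: localization.* Normalize the pressures to have mean zero, so that their $L^2$ norms are at most $C(N)$. Let $(v,\pi)$ be either pair, and let $\chi\in C_c^\infty((-3,3)^2)$. After extension by zero,

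$$-\operatorname{div}\Sigma(\chi v,\chi\pi)=\mathsf t\,d\ell+b-\operatorname{div}H,\qquad\operatorname{div}(\chi v)=v\cdot\nabla\chi\quad\text{in }\mathbb R^2.$$

Here $\mathsf t=\chi\Sigma(v,\pi)n$ and $\|b\|_{20/11}+\|v\cdot\nabla\chi\|_{H^1}\le C$. For the state, $H=0$. For the adjoint, $H=\varrho\operatorname{cof}\nabla u$, where $\varrho=\chi\,\mathfrak g(\det\nabla u)$ vanishes on $\Gamma_3$.

The fundamental solution and the Calderón–Zygmund inequality give

$$(\nabla(\chi v),\chi\pi)=K*(\mathsf t\,d\ell)-K*\operatorname{div}H+E,\qquad\|E\|_{W^{1,20/11}(B_{10})}\le C,\tag{12}$$

with a kernel $K$ as in (P3). Integrating $\partial_y|E|^{10}$ and using $W^{1,20/11}\subset L^{20}$, we see that $\sup_{|y|<3}|E|$ is bounded in $L^{10}(-3,3)$.

The left side of (12) vanishes below the graph. We take its traction from that side and choose $\kappa_0$ so that $\|\mathcal K\|\le1/4$ on $L^{4/3}$ and on $L^{10}$. This yields

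$$\|\mathsf t\|_s\le C\big(1+\|K*\operatorname{div}H\|_{L^s(\Gamma_3)}\big),\qquad s\in\{4/3,10\}.\tag{13}$$

Where $\chi=1$, the wall shear of $v$ equals $-\mathsf t\cdot\tau$.

*Step 2: the state.* Take $\chi=1$ on $[-2,2]^2$, and let $u^*(x)$ be the supremum of $|\nabla u(x,y)|$ over $(x,y)\in R_2$. By (12) and (13), $\nabla u=w_0+E_0$ in $R_2$. Here $w_0$ is a potential whose density is bounded in $L^{10}$, and $E_0$ obeys the bounds for $E$. By (9),

$$\|a\|_{L^{10}(\Gamma_2)}+\|u^*\|_{L^{10}(-2,2)}\le C.$$

*Step 3: the adjoint.* Take $\chi\in C_c^\infty((-2,2)^2)$ with $\chi=1$ on $[-1,1]^2$. We estimate the right side of (13) for $s=4/3$ by duality. It suffices to bound $\int\operatorname{div}H\cdot w$, where the components of $w$ are potentials with smooth, compactly supported densities of $L^4$ norm at most one.

Write $\{v_1,v_2\}=\partial_xv_1\partial_yv_2-\partial_yv_1\partial_xv_2$. The rows of $\operatorname{cof}\nabla u$ are divergence free, so $\operatorname{div}H=(\{\varrho,u_2\},\{u_1,\varrho\})$. Since $u=0$ on the wall,

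$$\int\operatorname{div}H\cdot w=\int_{R_2}u_2\{w_1,\varrho\}+u_1\{\varrho,w_2\}.$$

With $t=y-\varphi(x)$, we have $|u|\le tu^*$ and $|\nabla\varrho|\le C+CLu^*(|\nabla w_0|+|\nabla E_0|)$. The last integral is therefore bounded by

$$C\int_{R_2}u^*\,t|\nabla w|+CL\int_{R_2}(u^*)^2\,t|\nabla w_0||\nabla w|+CL\int_{R_2}(u^*)^2|\nabla E_0|\,t|\nabla w|.$$

The first integral is bounded by (9). In the second, apply the Cauchy–Schwarz inequality in $t$ and use (9). The three resulting factors are bounded in $L^5$, $L^{10}$ and $L^4$. In the third, apply Hölder's inequality with exponents $5$, $20/11$ and $4$.

Thus $\|\mu\|_{L^{4/3}(\Gamma_1)}\le C(1+L)$. The lemma follows from $\frac1{10}+\frac34=\frac{17}{20}$. □

We can now prove the positive result.

**Theorem 2.1.** *Assume (H1) and (H2), and let $\Omega$ be piecewise $C^1$. Suppose that either*

*(i) all interior angles are less than $\omega_*$, or*

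*(ii) all arcs are $C^{1,\gamma}$ up to their endpoints, for some $\gamma\in(0,1)$.*

*Then there is $G\in L^1(\partial\Omega)$ such that (3) holds for all $h\in C_c^\infty(D;\mathbb R^2)$.*

*Proof.* Choose $\beta\in(1/2,1)$ less than $\alpha(\omega)$ for all angles of $\Omega$. In case (i), (8) allows us to take $\beta>3/4$.

Let $z_0\in\partial\Omega$ not be a vertex, and put $\rho=c\min(1,\operatorname{dist}(z_0,\text{vertices}))$. We take $c=c(\Omega)$ so small that, in a suitably rotated square of side $10\rho$ centred at $z_0$, the domain is the region above a $C^1$ graph of slope at most $\kappa_0/2$.

Set $M=\rho^{\beta-1}$, and rescale both fields by $v\mapsto v(z_0+\rho\,\cdot)/(\rho M)$. By Lemma 2.2, the rescaled fields are bounded in $H^1$ uniformly in $z_0$. The force acquires the factor $\rho/M\le1$, and the convective terms acquire the factor $\rho^2M\le1$. The equations and norm bounds of Lemma 2.3 therefore hold with

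$$\mathfrak g=g'(M^2\,\cdot),\qquad N\le C,\qquad L\le CM^2.$$

Undoing the scaling multiplies $a\mu$ by $M^2$.

In case (i), approximate the rescaled graph in $C^1$ by graphs through the origin that are smooth over $[-4,4]$ and unchanged near $\pm5$. Apply Lemma 2.3 and (11) on the approximating domains. By Lemma 2.1 and weak compactness in $L^{20/17}$, formula (3) holds for $h$ supported in the concentric square of side $2\rho$. On that part of the boundary,

$$\int|G|\,d\ell\le C\rho M^4=C\rho^{4\beta-3}.$$

In case (ii), formula (11) applies directly. By (P1), the rescaled tensor $\mathfrak g(\det\nabla u)\operatorname{cof}\nabla u$ is bounded by $C$ in $L^\infty$ and by $CM^2$ in $C^{0,\gamma}$. It is therefore bounded by $CM^{2\epsilon}$ in $C^{0,\epsilon\gamma}$, for $0<\epsilon<1$. Another application of (P1) gives $\int|G|\,d\ell\le C_\epsilon\rho M^{2+2\epsilon}$. For small $\epsilon$, this is a positive power of $\rho$.

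The local densities agree on overlaps. A bounded number of squares covers the boundary in each dyadic annulus about a vertex. In both cases we obtain $G\in L^1(\partial\Omega)$, and (3) holds whenever $h$ vanishes near the vertices.

It remains to exclude a contribution from a vertex, which we place at the origin. Adding constants to $p$ and $q$ does not change (10). The sets $\rho^{-1}(\Omega\cap B_\rho)$ are uniformly Lipschitz. Hence, after subtraction of their means, the pressures are $O(\rho^\beta)$ in $L^2(\Omega\cap B_\rho)$. For a cutoff $\chi\in C_c^\infty(B_1)$ equal to one near the origin, Lemma 2.2 and (10) give

$$|dJ(\Omega)(\chi(\cdot/\rho)h)|\le C_h\rho^{2\beta-1}\to0.$$

Thus (3) holds for all $h$. □

## 3 Examples

We now show that the restriction on the angles in Theorem 2.1(i) cannot be weakened. We first compute the effect of one generation of ripples on the two wall shears, and then superpose many generations.

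### 3.1 The cell problem

Let $k(\xi)=1+\cos\xi$, and let $\langle\cdot\rangle$ denote the mean over $\xi\in[0,2\pi]$. For a slope $|\nu|\le\varepsilon_0$ and an amplitude $0\le\varepsilon\le\varepsilon_0$, set

$$\Pi=\{(\xi,\zeta):\zeta>\nu\xi-\varepsilon k(\xi)\},\qquad d=\frac{\zeta-\nu\xi}{\sqrt{1+\nu^2}},\qquad e=\frac{(1,\nu)}{\sqrt{1+\nu^2}},\qquad S=d\,e.$$

For small $\varepsilon_0$, Lemma A.1 with $\omega=\pi$ and $\beta=3/4$ gives the following Liouville property.

**(L)** A homogeneous Stokes flow in $\Pi$ that vanishes on $\partial\Pi$ and satisfies $\int_{\Pi\cap B_R}|\nabla v|^2=O(R)$ as $R\to\infty$ is zero.

In this subsection, periodicity refers to the vector $2\pi(1,\nu)$, and integrals without a stated domain extend over one period of $\Pi$. Let $\mathcal V$ be the Hilbert space of periodic solenoidal fields that vanish on $\partial\Pi$ and have $\int|\nabla v|^2<\infty$.

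Fix a smooth $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put

$$\tilde k=\frac{\chi(d)k(\xi)}{\sqrt{1+\nu^2}},\qquad W_*=\operatorname{curl}\big(d\tilde k+\tfrac\varepsilon2\tilde k^2\big).$$

Then $S+\varepsilon W_*=\frac12\operatorname{curl}(d+\varepsilon\tilde k)^2$ vanishes on $\partial\Pi$. Define $W\in W_*+\mathcal V$ by $\int\nabla W:\nabla v=0$ for all $v\in\mathcal V$, and set

$$U=S+\varepsilon W,\qquad\Theta=\operatorname{cof}\nabla S:\nabla W+\varepsilon\det\nabla W,\qquad H=g'(\Theta)\operatorname{cof}\nabla U.$$

Thus $U$ is a no-slip Stokes flow, $\det\nabla U=\varepsilon\Theta$, and $H=0$ on $\partial\Pi$.

The energy estimate and (P1) bound $\nabla W$ in $L^2\cap C^1$, uniformly in the parameters. Since $|H|\le C|\nabla W|$, the same bounds hold for $H$. We may therefore define $\Lambda\in\mathcal V$ by

$$\int\nabla\Lambda:\nabla v=\int H:\nabla v\qquad\text{for all }v\in\mathcal V.$$

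Let $m(\xi)$ and $\sigma(\xi)$ be the wall shears of $U$ and $\Lambda$.

**Lemma 3.1.** *There are $\varepsilon_0,c_0,C>0$, depending only on $g$, such that $m$ and $\sigma$ are continuous in $(\nu,\varepsilon,\xi)$ and*

$$|m-1|\le C\varepsilon,\quad|\langle m-1\rangle|\le C\varepsilon^2,\quad|\sigma|\le C,\quad|\langle\sigma\rangle|\le C\varepsilon,\quad\langle\sigma^2\rangle\ge c_0.$$

*Proof.* The pointwise bounds follow from the energy estimates and (P1). The pressures $P$ and $Q$ belonging to $W$ and $\Lambda$ are periodic. After normalization, they are uniformly bounded on $\partial\Pi$.

Along a convergent sequence of parameters, (P1) gives local $C^1$ compactness of $W$ and $\Lambda$ up to the boundary. Property (L) identifies the limits. This proves continuity.

Test both equations with $(1-\chi(d))e\in\mathcal V$ and integrate by parts. On the wall, $\varepsilon\nabla Wn\cdot e=(1-m)\tau\cdot e$ and $\nabla\Lambda\,n=-\sigma\tau$. Hence, over one period of the wall,

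$$\int(1-m)\,\tau\cdot e\,d\ell=\varepsilon\int P\,n\cdot e\,d\ell,\qquad\int\sigma\,\tau\cdot e\,d\ell=-\int Q\,n\cdot e\,d\ell.$$

Now $n\cdot e=O(\varepsilon)$ and $\tau\cdot e\,d\ell=(\sqrt{1+\nu^2}+O(\varepsilon))\,d\xi$. The bounds on the means follow.

By continuity, it remains to show that $\sigma\not\equiv0$ for $\nu=\varepsilon=0$. In this case (L) gives

$$W=(1,0)+W_1,\qquad W_1=\operatorname{curl}(\zeta \exp(-\zeta)\cos\xi),\qquad\Theta=-\zeta \exp(-\zeta)\cos\xi.$$

The Stokes flow $W_1$ decays exponentially and equals $(\cos\xi,0)$ on the wall. Since $\int\nabla\Lambda:\nabla W_1=0$, Green's formula and (H1) yield

$$\int_0^{2\pi}\sigma\cos\xi\,d\xi=\int H:\nabla W_1=\int g'(\Theta)\,\Theta>0.$$

Decreasing $\varepsilon_0$ completes the proof. □

### 3.2 One generation of ripples

Suppose that $\Omega$ coincides with $\{y>0\}$ near a closed rectangle $\mathcal R\subset D$. Let $I$ be a compact interval with $I\times\{0\}\subset\operatorname{int}\mathcal R$. We call $\varphi\in C_c^\infty(\operatorname{int}I)$ *admissible* if $\varphi\le0$ and its graph $\Gamma_\varphi$ over $I$ lies in $\operatorname{int}\mathcal R$. Put

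$$\Omega_\varphi=\Omega\cup\{(x,y):x\in I,\ \varphi(x)<y\le0\}.$$

The wall shears on $\Gamma_\varphi$, as functions of $x\in I$, are denoted by $a_\varphi$ and $\mu_\varphi$.

**Lemma 3.2.** *Fix an admissible $\varphi$, with state $u$ and adjoint $\lambda$. Let $\tilde\varphi\le\varphi$ be admissible, with state $\tilde u$ and adjoint $\tilde\lambda$, and let $t=\|\varphi-\tilde\varphi\|_\infty\to0$. Then there are $\lambda^\sharp\in V(\Omega_\varphi)$, converging to $\lambda$ in $H^1$ and in $C^1$ on the part of $\bar\Omega_\varphi$ near $\Gamma_\varphi$, such that*

$$\|\nabla(\tilde u-u)\|_2^2+\|\nabla(\tilde\lambda-\lambda^\sharp)\|_2^2\le Ct.$$

*Proof.* For $v\in V(\Omega_{\tilde\varphi})$, integration along vertical segments gives

$$\int_{\Gamma_\varphi}|v|\,d\ell+\int_{\Omega_{\tilde\varphi}\setminus\Omega_\varphi}|v|\le C\sqrt t\,\|\nabla v\|_2.\tag{14}$$

Insert $u$, extended by zero, into the weak state equation on $\Omega_{\tilde\varphi}$. The residual consists of the bounded traction on $\Gamma_\varphi$ and of $f$ on $\Omega_{\tilde\varphi}\setminus\Omega_\varphi$. By (14), its norm is at most $C\sqrt t$. Testing with $\tilde u-u$ and using (4) proves the first estimate.

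Let $F^\sharp=F(\nabla u)$ in $\mathcal R$ and $F^\sharp=F(\nabla\tilde u)$ elsewhere. The function $F$ is locally Lipschitz with linear growth, and $\nabla u$ is bounded in $\mathcal R$. Hence $\|F(\nabla\tilde u)-F^\sharp\|_2\le C\sqrt t$. Moreover, $F^\sharp\to F(\nabla u)$ in $L^2$.

Define $\lambda^\sharp$ by $\mathfrak a_u(v,\lambda^\sharp)=\int F^\sharp:\nabla v$ for $v\in V(\Omega_\varphi)$. Then $\lambda^\sharp\to\lambda$ in $H^1$. The difference solves the homogeneous adjoint system in $\Omega_\varphi\cap\mathcal R$. Thus (P1) gives the $C^1$ convergence, and a uniform bound for the traction of $\lambda^\sharp$ on $\Gamma_\varphi$.

Finally, $\mathfrak a_{\tilde u}-\mathfrak a_u$ has norm $O(\sqrt t)$. Together with (14), these bounds show that $\lambda^\sharp$ has residual $O(\sqrt t)$ in the adjoint equation on $\Omega_{\tilde\varphi}$. Coercivity proves the second estimate. □

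**Lemma 3.3.** *Let $\varphi$ be admissible, let $0\le\varepsilon\in C_c^\infty(\operatorname{int}I)$, and put*

$$\varphi_r(x)=\varphi(x)-r\,\varepsilon(x)k(x/r).$$

*Let $E\subset I$ be a compact set on which $\varepsilon a_\varphi^2=1$, $\varepsilon\le\varepsilon_0$ and $|\varphi'|\le\varepsilon_0$. Then, as $r\to0$,*

$$a_{\varphi_r}-a_\varphi\,m(x/r)\to0,\qquad\mu_{\varphi_r}-\mu_\varphi\,m(x/r)-a_\varphi\,\sigma(x/r)\to0\tag{15}$$

*in measure on $E$. Here $m$ and $\sigma$ have the parameters $(\varphi'(x),\varepsilon(x))$. Outside $\operatorname{supp}\varepsilon$, both wall shears converge pointwise to those of $\varphi$.*

*Proof.* The last assertion follows from Lemma 3.2 and (P1).

Let $u_r,\lambda_r,\lambda_r^\sharp$ be the fields of Lemma 3.2 for $\tilde\varphi=\varphi_r$. The functions

$$\mathsf e_r(x)=\frac1r\int_{\mathbb R}|\nabla(u_r-u)|^2+|\nabla(\lambda_r-\lambda_r^\sharp)|^2\,dy$$

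are bounded in $L^1(\mathbb R)$. Their Hardy–Littlewood maximal functions therefore satisfy $|\{\mathcal M\mathsf e_r>N\}|\le C/N$. Hence it suffices to prove (15) along sequences $r\to0$ and $x_r\in E$ with $\mathcal M\mathsf e_r(x_r)\le N$. We may assume that $x_r\to x_0$. Write $a,\mu,\nu,\varepsilon$ for the values of $a_\varphi,\mu_\varphi,\varphi',\varepsilon$ at $x_0$.

Choose $x_r'\in2\pi r\mathbb Z$ with $|x_r-x_r'|\le2\pi r$, and put $z_r=(x_r',\varphi(x_r'))$. Rescale every field by $\hat v=v(z_r+r\,\cdot)/r$. The rescaled walls of $\Omega_{\varphi_r}$ converge smoothly to $\partial\Pi$ on compact sets. With $S^+=\max(d,0)e$, we have $\hat u\to aS^+$ and $\hat\lambda_r^\sharp\to\mu S^+$ in $H^1_{\rm loc}$. The choice of $x_r$ gives

$$\int_{B_R}|\nabla(\hat u_r-\hat u)|^2+|\nabla(\hat\lambda_r-\hat\lambda_r^\sharp)|^2\le2N(R+2\pi).\tag{16}$$

In the rescaled equations, the force carries the factor $r$ and the convective terms carry the factor $r^2$. By (16) and (P1), a subsequence of $(\hat u_r,\hat\lambda_r)$ converges locally in $C^1$ up to the wall. The limits $U_\infty$ and $\Lambda_\infty$ are no-slip Stokes flows in $\Pi$, with right sides $0$ and $-\operatorname{div}F(\nabla U_\infty)$.

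By (16), the energy of $U_\infty-aU$ in $B_R$ is $O(R)$. Thus $U_\infty=aU$ by (L). Since $\varepsilon a^2=1$, it follows that $F(\nabla U_\infty)=aH$. Then $\Lambda_\infty-\mu U-a\Lambda$ is also a homogeneous flow with energy $O(R)$, so it vanishes. Taking wall shears and using the continuity in Lemma 3.1 proves (15). □

### 3.3 A lower bound for the shape gradient

We keep the setting of Section 3.2, and write $a_0$ for the wall shear on the unperturbed segment.

**Theorem 3.1.** *Assume (H1) and (H2). There are $\delta_0,c_*,C_*>0$, depending only on $g$, with the following property. If $0<\delta\le\delta_0$ and $a_0^2\ge C_*/\delta$ on $I$, then there are admissible functions $\varphi$, with $|\varphi'|<2\delta$ and arbitrarily small supremum norm, such that*

$$\int_I|a_\varphi\mu_\varphi|\,dx\ \ge\ c_*\,\delta\int_Ia_0^4\,dx.\tag{17}$$

*Proof.* Take $\delta_0=\min(\varepsilon_0,1/2)$. Fix an arbitrarily small $t_0>0$, and let $\mathcal A$ be the set of admissible $\varphi$ with $|\varphi|<t_0$ and $|\varphi'|<2\delta$. With a constant $c_1\in(0,1)$ to be chosen, put

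$$X=\frac{\varphi'}\delta,\qquad Y=\frac{a_\varphi/a_0-1}\delta,\qquad Z=\frac{\mu_\varphi}{c_1\delta a_0^3},$$

$$\mathcal E=\min(Z^2,4)-5\min(X^2+Y^2,4),\qquad\mathcal Q(\varphi)=\int_I\mathcal E\,a_0^4\,dx.$$

Then $-20\le\mathcal E\le4$ and $\mathcal Q(0)\ge0$. Write $|E|_0=\int_Ea_0^4\,dx$, and consider the open set

$$A(\varphi)=\{x\in\operatorname{int}I:\ X^2+Y^2<1,\ Z^2<1\}.$$

We show that ripples on $A(\varphi)$ increase $\mathcal Q$, and then examine a near maximizer of $\mathcal Q$.

*Step 1: the mean gain at a point.* On $A(\varphi)$, the ratio $b=a_\varphi/a_0$ lies in $[1/2,3/2]$. Let $\varepsilon=a_\varphi^{-2}$ and $\iota=\varepsilon/\delta$, so that $\iota\le4/C_*$. The increments described by Lemma 3.3 are

$$\Delta X=-\iota k',\qquad\Delta Y=\frac{b(m-1)}\delta,\qquad\Delta Z=Z(m-1)+\frac{b^3\iota}{c_1}\sigma.$$

By Lemma 3.1, with constants depending only on $g$,

$$\begin{gathered}|\Delta X|+|\Delta Y|\le C\iota,\qquad|\Delta Z|\le C\iota/c_1,\qquad\langle\Delta X\rangle=0,\qquad|\langle\Delta Y\rangle|\le C\iota^2,\\|\langle\Delta Z\rangle|\le C\iota^2/c_1,\qquad\langle(\Delta Z)^2\rangle\ge\frac{c_0\iota^2}{128c_1^2}-C\iota^2.\end{gathered}$$

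The mean increment of $Z^2-5(X^2+Y^2)$ is therefore at least

$$\iota^2\Big(\frac{c_0}{128c_1^2}-\frac C{c_1}\Big).$$

Fix $c_1$ so that the bracket is at least one. Then fix $C_*\ge8$ so large that all three increments are at most $1/2$ in modulus. In particular $\varepsilon\le\delta/2\le\varepsilon_0$. The truncations in $\mathcal E$ are inactive before and after the step, and hence

$$\langle\Delta\mathcal E\rangle\ge\iota^2\ge\gamma_0:=\Big(\frac4{9\delta\max_Ia_0^2}\Big)^2.\tag{18}$$

The number $\gamma_0$ does not depend on $\varphi$.

*Step 2: the gain in $\mathcal Q$.* Let $\varphi\in\mathcal A$, and let $E\subset A(\varphi)$ be compact. Choose $\chi\in C_c^\infty(A(\varphi))$ with $0\le\chi\le1$ and $\chi=1$ on $E$. Apply Lemma 3.3 with the smooth amplitude $\varepsilon=\chi/a_\varphi^2$.

We have $\varphi_r'=\varphi'-\varepsilon k'(x/r)+O(r)$. On $\operatorname{supp}\varepsilon$, $|\varphi'|<\delta$ and $\varepsilon\le\delta/2$. Thus $\varphi_r\in\mathcal A$ for small $r$.

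The function $\mathcal E$ is bounded and uniformly continuous in $(X,Y,Z)$. On $E$ we use (15), periodic averaging and (18). Outside $A(\varphi)$ we use dominated convergence. This gives

$$\liminf_{r\to0}\mathcal Q(\varphi_r)\ge\mathcal Q(\varphi)+\gamma_0|E|_0-24\,|A(\varphi)\setminus E|_0.$$

Exhausting $A(\varphi)$ by compact sets, we obtain

$$\sup_{\mathcal A}\mathcal Q\ge\mathcal Q(\varphi)+\gamma_0|A(\varphi)|_0.\tag{19}$$

*Step 3: a near maximizer.* Choose $\varphi\in\mathcal A$ with $\mathcal Q(\varphi)\ge0$ and $\mathcal Q(\varphi)\ge\sup_{\mathcal A}\mathcal Q-\gamma_0|I|_0/4$. By (19), $A=A(\varphi)$ satisfies $|A|_0\le|I|_0/4$.

Let $A'=\{X^2+Y^2<1,\ Z^2\ge1\}$. We have $\mathcal E\le1$ on $A$, $\mathcal E\le4$ on $A'$, and $\mathcal E\le-1$ almost everywhere else. Therefore

$$0\le\mathcal Q(\varphi)\le2|A|_0+5|A'|_0-|I|_0,$$

so $|A'|_0\ge|I|_0/10$. On $A'$ we have $|a_\varphi\mu_\varphi|\ge\frac12c_1\delta a_0^4$. This proves (17) with $c_*=c_1/20$. □

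### 3.4 A shape derivative that is not a measure

**Theorem 3.2.** *Assume (H1), and let $\omega_*\le\omega<2\pi$. There are a force $f\in C_c^\infty(D)$ satisfying (H2) and a simply connected piecewise $C^1$ domain $\Omega$ with the following properties. The boundary is $C^\infty$ except at one vertex, of angle $\omega$. The derivative $dJ(\Omega)$ exists and is given by (10), but*

$$\sup\{dJ(\Omega)h:\ h\in C_c^\infty(D;\mathbb R^2),\ |h|\le1\}=\infty.\tag{20}$$

*In particular, $dJ(\Omega)$ is a distribution of order exactly one. It is not represented by any finite measure on $\partial\Omega$, and (3) fails for every $G\in L^1(\partial\Omega)$.*

*Proof. Step 1: the force.* Let $\Omega^0$ be simply connected, smooth away from the origin, and equal to $K_\omega$ in a disc $B_{\rho_0}$ with closure in $D$. Let $\chi\in C_c^\infty(B_{\rho_0})$ be radial and equal to one near the origin. With $\pi_\omega$ the pressure of $\operatorname{curl}\psi_\omega$, put

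$$v_0=\operatorname{curl}(\chi\psi_\omega),\qquad f_0=-\Delta v_0+\nabla(\chi\pi_\omega)\quad\text{in }\Omega^0.$$

The field $f_0$ vanishes near the vertex and extends to an element of $C_c^\infty(D)$. For $f=tf_0$ and $t\to0$, the state satisfies $u/t\to v_0$ in $H^1$. By (7), $c(u)/t\to1$. Fix $t>0$ so that (H2) holds and $c(u)\ne0$.

*Step 2: the wall shear near the vertex.* Consider any domain that equals $K_\omega$ near the origin and whose state has $c(u)\ne0$. By (7), $\rho^{-\alpha}u(\rho\,\cdot)\to c(u)\operatorname{curl}\psi_\omega$ locally in $H^1$. By (P1), the convergence is in $C^1$ near $(1,0)$. Hence

$$a(x)=\big(-4\alpha c(u)+o(1)\big)x^{\alpha-1}\qquad(x\downarrow0).$$

Since $\alpha\le3/4$ by (8), it follows that

$$|a(x)|\to\infty,\qquad\int_0^{\epsilon}a^4\,dx=\infty\quad\text{for all small }\epsilon>0.\tag{21}$$

*Step 3: the induction.* Let $\mathcal Y$ be the Banach space of functions in $C^1(\mathbb R)$ supported in $[0,\rho_0/2]$, with norm $\|\varphi'\|_\infty$. Take a smooth $\chi_1$ with sufficiently small support and $\chi_1=1$ near $0$. Put

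$$\theta_\varphi(x,y)=\big(0,\varphi(x)\chi_1(y/x)\big)\ \text{ for }x>0,\qquad\theta_\varphi=0\ \text{ for }x\le0.$$

Then $\varphi\mapsto\theta_\varphi$ is bounded and linear from $\mathcal Y$ to $C^1$. For $\varphi$ in a small closed ball $\mathcal B_0$ about $\varphi_0=0$, the domain $\Omega^\varphi=(\mathrm{id}+\theta_\varphi)\Omega^0$ has the graph of $\varphi$ in place of the segment $[0,\rho_0/2]\times\{0\}$. By Lemma 2.1, $dJ(\Omega^\varphi)h$ is continuous on $\mathcal B_0$ for each $h$.

Suppose that $\varphi_{j-1}\in C_c^\infty(0,\rho_0/2)$ has been constructed, that its state has $c(u)\ne0$, and that $\mathcal B_{j-1}\subset\mathcal B_0$ is a closed ball centred at $\varphi_{j-1}$. Choose $\delta\le\delta_0$ with $2\delta$ less than the radius of $\mathcal B_{j-1}$. By (21), there is a compact interval $I_j\subset(0,2^{-j}\rho_0)$, to the left of $\operatorname{supp}\varphi_{j-1}$, such that

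$$a^2\ge C_*/\delta\ \text{ on }I_j,\qquad c_*\delta\int_{I_j}a^4\,dx>j.$$

Apply Theorem 3.1 to $\Omega^{\varphi_{j-1}}$ and $I_j$, and add the resulting function to $\varphi_{j-1}$. This defines $\varphi_j$, which lies in the interior of $\mathcal B_{j-1}$.

We take the added function so small in the supremum norm that $c(u)$ remains nonzero. This is possible by Lemma 3.2 and by (7), applied in a fixed disc about the origin that lies to the left of $I_j$.

By (17), the density on the new smooth arc has $L^1$ norm greater than $j$. By (11), there is therefore $h_j\in C_c^\infty(D;\mathbb R^2)$ with $|h_j|\le1$ and $dJ(\Omega^{\varphi_j})h_j>j$. Choose a closed ball $\mathcal B_j\subset\mathcal B_{j-1}$, centred at $\varphi_j$ and of radius at most $2^{-j}$, on which this inequality persists.

*Step 4: the limit.* The functions $\varphi_j$ converge in $\mathcal Y$ to some $\varphi\in\bigcap_j\mathcal B_j$. The intervals $I_j$ accumulate only at $0$, so $\varphi$ is smooth away from $0$. Since $\varphi(0)=\varphi'(0)=0$, the domain $\Omega=\Omega^\varphi$ is piecewise $C^1$ and has angle $\omega$ at its only vertex. Finally, $dJ(\Omega)h_j>j$ for every $j$, which proves (20). □

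Thus, for small smooth forces, the representation (3) with an integrable density holds on all piecewise $C^1$ domains with angles at most $\omega$ if and only if $\omega<\omega_*$.

## References

[1] Y. Achdou, O. Pironneau, and F. Valentin. Effective boundary conditions for laminar flows over periodic rough boundaries. *J. Comput. Phys.*, 147:187–218, 1998.

[2] M. Avellaneda and F.-H. Lin. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.*, 40:803–847, 1987.

[3] R. R. Coifman, A. McIntosh, and Y. Meyer. L'intégrale de Cauchy définit un opérateur borné sur $L^2$ pour les courbes lipschitziennes. *Ann. of Math.*, 116:361–387, 1982.

[4] B. E. J. Dahlberg. Poisson semigroups and singular integrals. *Proc. Amer. Math. Soc.*, 97:41–48, 1986.

[5] M. Dauge. Stationary Stokes and Navier–Stokes systems on two- or three-dimensional domains with corners. Part I. *SIAM J. Math. Anal.*, 20:74–97, 1989.

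[6] E. B. Fabes, M. Jodeit, and N. M. Rivière. Potential techniques for boundary value problems on $C^1$-domains. *Acta Math.*, 141:165–186, 1978.

[7] G. P. Galdi. *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*. Springer, second edition, 2011.

[8] M. Giaquinta and G. Modica. Non linear systems of the type of the stationary Navier–Stokes system. *J. Reine Angew. Math.*, 330:173–214, 1982.

[9] M. Hintermüller, K. Kunisch, Y. Spasov, and S. Volkwein. Dynamical systems-based optimal control of incompressible fluids. *Int. J. Numer. Methods Fluids*, 46:345–359, 2004.

[10] S. Hofmann, D. Mitrea, M. Mitrea, and A. J. Morris. $L^p$-square function estimates on spaces of homogeneous type and on uniformly rectifiable sets. *Mem. Amer. Math. Soc.*, 245, 2017. Numbering as in arXiv:1301.4943.

[11] K. Ito, K. Kunisch, and G. H. Peichl. Variational approach to shape derivatives. *ESAIM Control Optim. Calc. Var.*, 14:517–539, 2008.

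[12] W. Jäger and A. Mikelić. On the roughness-induced effective boundary conditions for an incompressible viscous flow. *J. Differential Equations*, 170:96–122, 2001.

[13] H. Kasumba and K. Kunisch. On shape sensitivity analysis of the cost functional without shape sensitivity of the state variable. RICAM Report 2011-07.

[14] V. A. Kozlov, V. G. Maz'ya, and J. Rossmann. *Spectral Problems Associated with Corner Singularities of Solutions to Elliptic Equations*. American Mathematical Society, 2001.

[15] O. A. Ladyzhenskaya. *The Mathematical Theory of Viscous Incompressible Flow*. Gordon and Breach, second edition, 1969.

[16] J. Lamboley, A. Novruzi, and M. Pierre. Estimates of first and second order shape derivatives in nonsmooth multidimensional domains and applications. *J. Funct. Anal.*, 270:2616–2652, 2016.

[17] J. Lamboley and M. Pierre. Structure of shape derivatives around irregular domains and applications. *J. Convex Anal.*, 14:807–822, 2007.

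[18] A. Laurain. Distributed and boundary expressions of first and second order shape derivatives in nonsmooth domains. *J. Math. Pures Appl.*, 134:328–368, 2020.

[19] J. S. H. Simon and H. Notsu. A shape optimization problem constrained with the Stokes equations to address maximization of vortices. arXiv:2104.09741, 2021.

[20] T. H. Wolff. Counterexamples with harmonic gradients in $\mathbb R^3$. In *Essays on Fourier Analysis in Honor of Elias M. Stein*, pages 321–384. Princeton University Press, 1995.

## A Appendix

**Lemma A.1.** *Let $0<\omega<2\pi$ and $0<\beta<\alpha(\omega)$. There are $\kappa,C>0$ with the following property. Let $\Phi:\mathbb R^2\to\mathbb R^2$ be Lipschitz, with $\Phi(0)=0$ and $\|\nabla\Phi-I\|_\infty\le\kappa$. Let $v\in H^1(B_R)$ be solenoidal, vanish outside $\Phi(K_\omega)$, and solve the homogeneous Stokes system in $\Phi(K_\omega)\cap B_R$. Then*

$$\|\nabla v\|_{L^2(B_\rho)}\le C(\rho/R)^\beta\|\nabla v\|_{L^2(B_R)},\qquad\rho\le R.$$

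*Proof.* Apply (6) with an exponent between $\beta$ and $\alpha$. This gives $\theta\in(0,1/2)$ such that

$$\|\nabla v\|_{L^2(B_\theta)}\le\tfrac12\theta^\beta\|\nabla v\|_{L^2(B_1)}$$

when $\Phi=\mathrm{id}$ and $R=1$. We claim that, for small $\kappa$, the inequality holds without the factor $\frac12$. The hypotheses are scale invariant, so the lemma then follows by iteration.

Suppose that the claim fails for $\Phi_j$ and $v_j$, with $\kappa_j\to0$ and $\|\nabla v_j\|_{L^2(B_1)}=1$. For large $j$, the set $B_1\setminus\Phi_j(\bar K_\omega)$ is connected. We can therefore write $v_j=\operatorname{curl}\psi_j$ with $\psi_j=0$ on that set.

A subsequence of $\psi_j$ converges weakly in $H^2(B_1)$ and strongly in $H^1(B_1)$. Its limit $\psi$ vanishes outside $K_\omega$ and is biharmonic in $K_\omega\cap B_1$. For $\chi\in C_c^\infty(B_1)$, testing $\Delta^2\psi_j=0$ with $\chi\psi_j$ gives

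$$\int\chi|\nabla^2\psi_j|^2=-\int\nabla^2\psi_j:\big(2\nabla\chi\otimes\nabla\psi_j+\psi_j\nabla^2\chi\big).$$

The right side converges, and $\psi$ satisfies the same identity. Hence $\psi_j\to\psi$ strongly in $H^2_{\rm loc}(B_1)$. The flow $v=\operatorname{curl}\psi$ then has $\|\nabla v\|_{L^2(B_\theta)}\ge\theta^\beta$ and $\|\nabla v\|_{L^2(B_1)}\le1$, contrary to the choice of $\theta$. □
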